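\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Calibrated Revisions and Dynamic Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A biased expert forecasts each event $n$ times before it resolves, and any $k$ of these forecasts must be jointly calibrated in the long run. How large must $k$ be to hold her to the value of dynamic Bayesian persuasion? For stationary ergodic processes with finitely many conditionals and forecasts, the worst-case answer lies between $(\log n)^{1/2-o(1)}$ and $(\log n)^{2+o(1)}$. Below this range, she can drive the forecast to any fixed target interior to the convex hull of her truthful opening forecasts, in nearly every period. Yet any $k$ of her forecasts and the state are distributed exactly as for a Bayesian who almost never revises. Above this range, every calibrated policy is uniformly close to a Bayesian one, so for Lipschitz payoffs her gain over the persuasion value vanishes. As a by-product, for every $k$ we obtain a bounded sequence that has the $k$-dimensional distributions of a martingale and diverges almost surely.
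\end{abstract}

\maketitle

\section{Introduction}

Most forecasts are revised before the event they describe takes place. An analyst updates the probability that a project will succeed as the deadline approaches, and an election model is rerun every day. Decisions respond to the whole sequence. An investor who commits his funds once the forecast is high enough cannot take them back when it falls. An analyst who earns a commission therefore cares about the path of her forecasts, and not only about where it ends.

When there is one forecast per event, \citet{JP} show that calibration has a precise strategic meaning. In a stationary ergodic environment, a calibrated expert can do exactly as well as a sender in Bayesian persuasion \citep{KG}. She can withhold information, but she can do no more. They close by asking which statistical tests limit the scope for misreporting. We take up this question for an expert who revises.

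The benchmark is now dynamic persuasion, in which forecasts are posteriors and hence form a martingale. To enforce this by calibration, one would condition on the entire path, which requires a table with exponentially many cells. Standard diagnostics instead look at a few dates at a time. They check calibration at each lead time, regress revisions on earlier forecasts, or add up squared revisions. We say that forecasts are \emph{calibrated of order $k$} if, conditional on the forecasts at any $k$ dates, the latest of them matches the frequency of the states. With $n$ forecasts per event, which order makes calibration equivalent to persuasion?

One might expect a small constant to be enough. Order two already makes revisions uncorrelated and gives them the total variance of a martingale. For random walks, four-wise independent steps are enough for a maximal inequality that holds at every horizon (see \citealp{Nar}).

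Our first result shows that no constant order is enough (Theorem~\ref{thm:low}). Fix a target in the relative interior of the convex hull of the expert's truthful opening forecasts. With probability at least
\[
1-C\,\frac{k^2(\log\log n)^3}{\log n},
\]
she can move her forecast from the prior to the target and back, while being exactly calibrated of order $k$. Here $C$ depends on the target and on her opening information. More is true: any $k$ of her forecasts, together with the state, have the same distribution as those of a Bayesian whose forecast almost never leaves the prior. No statistic assembled additively from $k$ dates at a time has a different mean for the two. In the investment problem, an analyst who only occasionally has good enough news induces investment almost always, and the investor would be better off ignoring her.

Our second result shows that a polylogarithmic order is enough (Theorem~\ref{thm:high}). Every policy that is calibrated of order $k$ can be garbled, in real time, into a Bayesian policy whose expected uniform distance from it is at most
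\[
C\left(\frac{(\log n)^2\log\log n}{k}\right)^{1/6},
\]
where $C$ is now an absolute constant. For Lipschitz payoffs, this bounds the expert's gain over the dynamic persuasion value. Together, the theorems determine the critical order up to a polynomial: it is $(\log n)^{\Theta(1)}$. Equivalently, defeating order $k$ takes $\exp(k^{\Theta(1)})$ revisions. We do not determine the exact exponent.

Throughout, calibration is a long-run constraint: the number of events tends to infinity while $n$ and $k$ stay fixed. We assume that the conditionals of the process and the expert's forecasts take finitely many values. We do not study finite-sample tests or punishment costs.

Section~\ref{sec:model} describes the game. Section~\ref{sec:main} states the main results and applies them to irreversible investment. Section~\ref{sec:div} derives a consequence for martingale convergence. Section~\ref{sec:lit} reviews related work and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

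\section{Dynamic forecasting game with revisions}\label{sec:model}

A sender (she) makes forecasts for a receiver (he) in periods $t=1,2,\ldots$. Each period has $n$ rounds. In round $r$, the sender privately observes a signal $s_{t,r}\in S$ and announces a forecast $x_{t,r}\in\Delta(\Omega)$ of the state $\omega_t\in\Omega$. The state is revealed after round $n$. The sets $S$ and $\Omega$ are finite. We use the Euclidean norm on $\Delta(\Omega)$, and $\delta_\omega$ denotes the point mass at $\omega$.

The process $(s_{t,1},\ldots,s_{t,n},\omega_t)_{t\ge1}$ is exogenous, stationary and ergodic. The sender knows its law $\mu$. The \emph{conditional} $p_t\in\Delta(S^n\times\Omega)$ is the distribution of the signals and the state of period $t$, given those of earlier periods. As in \citet{JP}, the conditionals take finitely many values. By their Lemma~2, the empirical distribution of $p_1,\ldots,p_T$ then converges almost surely to a deterministic limit $C_\mu$.

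A \emph{strategy} consists of a finite set of forecasts, chosen by the sender, and a rule that draws each announcement from this set as a function of everything she has observed. For a path $x=(x_1,\ldots,x_n)$ and a set of rounds $J$, write $x_J=(x_r)_{r\in J}$.

\begin{definition}\label{def:cal}
A strategy is \emph{calibrated of order $k$} if, for every nonempty set $J$ of at most $k$ rounds and every list of forecasts $f=(f_r)_{r\in J}$,
\[
\frac1T\sum_{t=1}^T\one_{\{x_{t,J}=f\}}\,(\delta_{\omega_t}-f_{\max J})\longrightarrow0
\qquad\text{almost surely.}
\]
\end{definition}

The receiver responds to the forecasts by a fixed rule, so the sender's payoff in period $t$ is a bounded function $U(x_t,\omega_t)$ of the path and the state. Let $V_k$ be the supremum of
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\,U(x_t,\omega_t)
\]
over strategies that are calibrated of order $k$. Then $V_1\ge V_2\ge\cdots\ge V_n$. With one round and no signals, this is the informed sender's problem of \citet{JP}, with calibration imposed as a constraint.

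\begin{example}\label{ex}
A project succeeds with probability $1/4$, independently across periods, and the sender learns the outcome in round~1. The receiver invests as soon as the forecast of success reaches $1/2$. By Doob's inequality, posterior beliefs reach $1/2$ in at most half of the periods.

Let $n=3$. Before a success, the sender announces $(1/2,1/2,1/2)$. Before a failure, she announces $1/2$ in one uniformly chosen round and $0$ in the others. Each of the four paths has probability $1/4$, so each round is calibrated, and the receiver always invests. Order two exposes her: a forecast of $1/2$ that follows a forecast of $0$ never comes true.
\end{example}

\section{Main results}\label{sec:main}

We first reduce the game to a single period. We then treat low and high orders in turn. Logarithms are natural unless a base is shown.

\subsection{Dynamic persuasion problem}

Draw $p\sim C_\mu$ and then $(s,\omega)\sim p$, where $s=(s_1,\ldots,s_n)$. Let $Y=\delta_\omega$. A \emph{policy} is a sequence $X=(X_1,\ldots,X_n)$ of forecasts with finite range, in which $X_r$ depends only on $p$, on $s_1,\ldots,s_r$, and on independent private randomization. It is \emph{calibrated of order $k$} if
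\begin{equation}\label{eq:cal}
\E[Y\mid X_J]=X_{\max J}\qquad\text{whenever }1\le|J|\le k.
\end{equation}
It is \emph{Bayesian} if $X_r=\E[Y\mid X_1,\ldots,X_r]$ for every $r$. By the tower property, this is the same as calibration of order $n$. Bayesian policies are the posterior processes that a committed sender can induce with finitely many messages. The \emph{dynamic persuasion value} is
\[
\Per=\sup\{\E\,U(X,\omega):X\text{ is a Bayesian policy}\}.
\]

The following lemma adapts the reduction of \citet{JP}.

\begin{lemma}\label{lem:red}
The value $V_k$ is the supremum of $\E\,U(X,\omega)$ over policies that are calibrated of order $k$. Using such a policy in every period, with fresh randomization, gives a strategy that is calibrated of order $k$ and whose long-run distribution of $(x_t,\omega_t)$ is that of $(X,\omega)$.
\end{lemma}

In particular, $V_n=\Per$. Our question is how early $V_k$ comes close to this value.

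\subsection{Tests of low order}

Let $\bar f=\E Y$ be the prior forecast. Call $\E[Y\mid p,s_1]$ the \emph{truthful opening forecast}, and let $K$ be the convex hull of its support.

\begin{theorem}\label{thm:low}
Let $q\ne\bar f$ lie in the relative interior of $K$. There is a constant $C$, depending only on $q$ and on the distribution of the truthful opening forecast, with the following property. For all $n\ge16$ and $k\ge1$, set
\begin{equation}\label{eq:eta}
\eta=C\,\frac{k^2(\log\log n)^3}{\log n}.
\end{equation}
Then there are policies $X$ and $X^\circ$ such that:
\begin{enumerate}
\item[(i)] $X^\circ$ is Bayesian, and $X^\circ_1=\cdots=X^\circ_n=\bar f$ with probability at least $1-\eta$;
\item[(ii)] with probability at least $1-\eta$, we have $X_1=X_n=\bar f$ and $X_r=q$ for some $r$;
\item[(iii)] $(X_J,p,s,\omega)$ and $(X^\circ_J,p,s,\omega)$ have the same distribution whenever $|J|\le k$.
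\end{enumerate}
In particular, $X$ is calibrated of order $k$.
\end{theorem}

Part (iii) reaches beyond calibration. Consider an auditor who sees all states and all of the sender's signals, and who inspects $k$ forecasts per period, chosen adaptively. Everything he sees has the same law under the two policies, so no test of his can separate them.

The theorem follows from a statement about real martingales.

\begin{proposition}\label{prop:core}
Let $0<a<b<1$. There is a constant $C=C(a,b)$ such that, for all $n\ge16$ and $k\ge1$, with $\eta$ as in \eqref{eq:eta}, there are finitely supported laws $P$ and $Q$ for a path $\xi\in[0,1]^n$ with $\xi_1=a$ such that:
\begin{enumerate}
\item[(i)] under $Q$, the path is a martingale and is constant with probability at least $1-\eta$;
\item[(ii)] under $P$, the path visits $b$ and ends at $a$ with probability at least $1-\eta$;
\item[(iii)] $(\xi_J,\xi_n)$ has the same distribution under $P$ and $Q$ whenever $|J|\le k$.
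\end{enumerate}
\end{proposition}

Say that a function of the path has \emph{degree $k$} if it is a sum of functions that each depend on at most $k$ coordinates. The summands are otherwise arbitrary.

\begin{proof}[Proof sketch of Proposition~\ref{prop:core}]
The manipulated path is a spike. It climbs from $a$ to $b$ in $L$ small steps and comes straight back, and each level is visited on a much shorter time scale than the level below. By duality, we must show that a function of degree $k$ that is bounded in mean over all martingales has almost the same mean on the spike as on the constant path.

We interpolate between the two. The $j$th intermediate path climbs $j$ steps, performs one excursion of a fair random walk above that level, and descends. An excursion contains a random number of sub-excursions, about one on average. Passing from $j$ to $j+1$ replaces this random number by exactly one, so the first-order effect cancels.

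To control the second-order effect, we use that a martingale can perform about $L$ excursions in a row with constant probability. The mean of the test function is a polynomial of degree $k$ in the rate of excursions, and this polynomial is bounded over a long interval. Markov's inequality for polynomials then bounds the second-order effect by roughly $k^2/L^2$. Summing over levels gives roughly $k^2/L$. The nested time scales fit into $\exp(O(L\log L))$ rounds.
\end{proof}

\subsection{Tests of high order}

The next result shows that the construction above cannot do without a very large number of revisions.

\begin{theorem}\label{thm:high}
There is an absolute constant $C$ such that the following holds for all $n\ge16$ and $k\ge1$. For every policy $X$ that is calibrated of order $k$, there is a Bayesian policy $Z$, with $Z_r$ depending only on $X_1,\ldots,X_r$ and on independent randomization, such that
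\begin{equation}\label{eq:high}
\E\max_{r\le n}\|X_r-Z_r\|\le\alpha:=C\left(\frac{(\log n)^2\log\log n}{k}\right)^{1/6}.
\end{equation}
Consequently, if $|U(x,\omega)-U(x',\omega)|\le\max_r\|x_r-x'_r\|$ for all $x,x',\omega$, then
\[
\Per\le V_k\le\Per+\alpha.
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:high}]
An intermediary forwards a few of the forecasts, and $Z$ is the posterior of someone who sees only these. We would like to forward a forecast whenever it has moved by $\varepsilon$, but this rule depends on all earlier rounds. We therefore forward at random, at a rate given by squared revisions over dyadic intervals. By the Rademacher--Menshov decomposition, any large move accumulates a substantial rate.

The probability of a pattern of forwarded rounds is then built from the exponential of a function of degree three. We approximate this exponential by a polynomial and apply calibration. This gives an approximate optional stopping theorem for $X$, which keeps $Z$ close to $X$.
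\end{proof}

For $\varepsilon\in(0,1)$, let $k^\star(n,\varepsilon)$ be the least $k$ such that $V_k\le\Per+\varepsilon$ in every game with $n$ rounds whose payoff satisfies the Lipschitz condition of Theorem~\ref{thm:high}.

\begin{corollary}\label{cor:crit}
There are positive constants $c_\varepsilon$ and $C_\varepsilon$ such that, for all $n\ge16$,
\[
c_\varepsilon\,\frac{(\log n)^{1/2}}{(\log\log n)^{3/2}}
\le k^\star(n,\varepsilon)\le C_\varepsilon(\log n)^2\log\log n.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:high}. For the lower bound, let the states be independent and binary with $\PP(\omega=1)=a$, and let $s_1=\omega$. Let $U$ be the largest announced probability of state~1. Integrating Doob's inequality gives $\Per\le a+a\log(1/a)$. Theorem~\ref{thm:low} with target $b$ gives $V_k\ge b-\eta$. Fix $a$ and $b$ so that $b-a-a\log(1/a)>\varepsilon$. Then $V_k\le\Per+\varepsilon$ forces $\eta$ to be bounded away from zero.
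\end{proof}

\subsection{Application: Irreversible investment}

Let $\Omega=\{0,1\}$, and identify a forecast with the probability of state~1. The prior is $a$. Investment yields the receiver $\omega-\theta$, where $a<\theta<1$. He takes forecasts at face value and invests as soon as one of them reaches $\theta$. The sender earns one if he invests and zero otherwise. Under a Bayesian policy, he invests with probability at most $a/\theta$ and his expected payoff is nonnegative.

Hold fixed the distribution of the truthful opening forecast, and suppose that it exceeds $\theta$ with some positive probability, however small. Let $n\to\infty$.

If $k=o\bigl((\log n)^{1/2}(\log\log n)^{-3/2}\bigr)$, Theorem~\ref{thm:low} with $q=\theta$ gives $V_k\to1$. The receiver's payoff under the policy $X$ tends to $a-\theta<0$. Thus the protection that calibration offers for a single decision disappears when he acts on a path.

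If $k/\bigl((\log n)^2\log\log n\bigr)\to\infty$, then $\alpha\to0$ in \eqref{eq:high}. Outside an event of probability at most $\sqrt\alpha$, the path $X$ can reach $\theta$ only if $Z$ reaches $\theta-\sqrt\alpha$. Hence
\[
V_k\le\frac{a}{\theta-\sqrt\alpha}+\sqrt\alpha\longrightarrow\frac a\theta.
\]
This limit is the persuasion value of a sender who learns the state in round~1.

A receiver who watches every round could detect the manipulation by checking calibration in the round in which he invests. That round depends on the whole past. Theorem~\ref{thm:low} shows that no diagnostic of bounded order can replace such a check.

\section{Martingale convergence}\label{sec:div}

Proposition~\ref{prop:core} shows that Doob's maximal inequality is not a consequence of the $k$-dimensional distributions of a martingale, for any $k$. Neither is the martingale convergence theorem.

\begin{corollary}\label{cor:div}
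For every $k$, there is a $[0,1]$-valued random sequence that diverges almost surely and has the same $k$-dimensional distributions as a $[0,1]$-valued martingale.
\end{corollary}

\begin{proof}
We build both sequences in stages, starting from $1/2$. Stage $i$ takes place in $I_i=[4^{-i},1-4^{-i}]$ and begins at one of finitely many interior points $a$ of $I_i$. Let $b$ be a point of $\{0.4,0.6\}$ farthest from $a$. Apply Proposition~\ref{prop:core}, rescaled to $I_i$ and reflected if $b<a$. Choose the length of the stage so that $\eta\le1/2$ for every possible $a$. One sequence uses $Q$ in every stage and is a martingale. The other uses $P$.

By part (iii), any $k$ terms of a stage and its final term have the same law in both sequences, given the starting point. Hence all $k$-dimensional distributions agree. In the second sequence, each stage contains an oscillation of size at least $0.1$ with conditional probability at least $1/2$. Almost surely, this happens infinitely often.
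\end{proof}

\section{Related Literature}\label{sec:lit}

\textbf{Calibration and Persuasion:} The closest paper is \citet{JP}. The model, the distribution of conditionals and the idea behind Lemma~\ref{lem:red} come from there. \citet{GS} and \citet{FT} study a sender who makes one forecast and faces a cost or a budget for miscalibration. Our sender has no such slack, and her advantage comes only from revising. The benchmark in which a sender designs a martingale of beliefs is that of \citet{EFK}; see also \citet{Ely} and \citet{RSV} for evolving states. These papers assume commitment and a Bayesian receiver. We ask which statistical constraint yields the same paths of beliefs.

\medskip
\textbf{Testing Forecast Revisions:} Calibration is satisfied by an informed forecaster \citep{Dawid} and can be achieved by an uninformed one \citep{FV}. For revisions of a forecast of one event, \citet{Nord} tests their correlation, \citet{PT} derive bounds on second moments, and \citet{AR} compare the movement of beliefs with the reduction in uncertainty. \citet{FS} combine calibration plots, regressions on several lags and quadratic variation. \citet{WF} relate calibrated forecast sequences to measure-valued martingales. This literature develops properties that Bayesian forecasts must have. Our results concern the converse: how far a strategic forecaster can depart from Bayesian behavior while matching every moment of a given degree.

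\medskip
\textbf{Weak Martingales and Bounded Indistinguishability:} Order one corresponds to conditional expectations on $\sigma$-fields that need not be nested. Their maxima were studied by \citet{DP}, and Example~\ref{ex} is of their type. Order two implies the weak martingale property of \citet{Nelson}, and \citet{Berman} gives a bounded weak martingale that is not a martingale. The logarithmic loss in maximal inequalities for orthogonal increments is the classical Rademacher--Menshov phenomenon (see \citealp{KS}). We use their dyadic decomposition, and the nested shape of our spike is inspired by Menshov's counterexample. That example controls covariances, whereas we must match entire $k$-dimensional laws. We know of no earlier result like Proposition~\ref{prop:core} for general $k$. The duality between indistinguishable distributions and functions of low degree is the theme of \citet{BIVW}. Reducing to a polynomial in one variable and applying Markov's inequality is the method of \citet{NS}. Lemma~\ref{lem:mom} below is a version of the energy inequality (see \citealp{Garsia}).

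\section{Conclusion}\label{sec:conc}

The equivalence between calibration and persuasion survives the introduction of revisions only if the test grows with their number. Every fixed order can be defeated by an informed sender who revises often enough. For Lipschitz payoffs, a polylogarithmic order restores the persuasion value.

Two questions remain. The first is the exponent of $\log n$ in the critical order, which we have placed between $1/2$ and $2$. The second concerns finite samples. A receiver with limited data must tolerate calibration errors, and it would be useful to know how he should trade the order of his test against its precision.

\appendix

\section{Omitted Results and Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:red}}

Fix a strategy and list the events of period $t$ in chronological order:
\[
(p_t,s_{t,1},x_{t,1},\ldots,s_{t,n},x_{t,n},\omega_t).
\]
This list ranges over a finite set. Let $\nu_T$ be its empirical distribution over the first $T$ periods. Given everything that precedes it, $s_{t,r}$ has distribution $p_t(\cdot\mid s_{t,1},\ldots,s_{t,r-1})$. Likewise, $\omega_t$ has distribution $p_t(\cdot\mid s_{t,1},\ldots,s_{t,n})$.

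Apply the strong law for bounded martingale differences to each initial segment of the list that is followed by a signal or by the state. Almost surely, every limit point $\nu$ of $(\nu_T)$ has these same conditional distributions, and its first marginal is $C_\mu$. Thus $\nu$ is generated by the policy that draws $X_r$ from its conditional distribution under $\nu$ given the preceding coordinates. If the strategy is calibrated of order $k$, then Definition~\ref{def:cal} passes to the limit and gives \eqref{eq:cal} for this policy. The upper limit of the average payoff is therefore almost surely at most the stated supremum. The reverse Fatou lemma gives the same bound in expectation.

Conversely, suppose that a policy is used in every period, with a fixed arbitrary forecast when $p_t$ is outside the support of $C_\mu$. Given the earlier periods, the distribution of the list depends only on $p_t$. By the same strong law, $\nu_T$ converges almost surely to the distribution generated by the policy. Calibration follows from \eqref{eq:cal}, and the expected average payoff converges by bounded convergence. \qed

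\subsection{Proof of Proposition~\ref{prop:core}}

In this proof, all constants depend only on $a$ and $b$. Let $L\ge k$ be an integer that exceeds a sufficiently large constant. Set
\[
\delta=\frac{b-a}{L},\quad z_j=a+j\delta,\quad M=\Bigl\lfloor\frac{1-a}{\delta}\Bigr\rfloor,\quad
W=kL,\quad B=kL^3,\quad\beta=\frac{3\log L}{W}.
\]
Then $z_L=b$ and $z_M\le1$. Both $M$ and $M-L$ are of order $L$, and $\beta\le1/(4k)$. Until Step~5, assume that
\begin{equation}\label{eq:room}
n\ge(3L^4)^M.
\end{equation}

Let $G=\{0,1,z_0,\ldots,z_M\}$. Let $\mathcal Q$ be the set of laws of $G$-valued martingales $(\xi_1,\ldots,\xi_n)$ with $\xi_1=a$. This set is a polytope. For $F:G^n\to\mathbb R$, define
\[
\|F\|_*=\max_{Q\in\mathcal Q}\E_Q\bigl[\,|F(\xi)|\,\one_{\{\xi_n=a\}}\bigr].
\]
Write $\mathbf a$ for the constant path. In Steps 1--3 we construct a law $\nu$ on paths that start at $a$, visit $b$ and end at $a$, such that
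\begin{equation}\label{eq:key}
|\E_\nu F-F(\mathbf a)|\le\epsilon\,\|F\|_*\quad\text{for all $F$ of degree $k$},
\qquad\epsilon=O\Bigl(\frac{k^2\log^2L}{L}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 1: Slots and excursions.}
A \emph{slot of height $M$} is a single round. For $1\le j<M$, a \emph{slot of height $j$} consists of one round followed by $B+W$ slots of height $j+1$, its \emph{subslots}. Divide the horizon into round~1, then $W$ slots of height~1, and then any remaining rounds. There is enough room by \eqref{eq:room}, since $B+W+1\le3L^4$.

We define a \emph{trial} in a slot of height $j$ recursively. In the first round, the path moves from $z_{j-1}$ to $z_j$. If $j=M$, the trial fails. Otherwise, draw an offset $o$ uniformly from $\{1,\ldots,B\}$, and stay at $z_j$ during the first $o$ subslots. Then go through subslots $o+1,\ldots,o+W$ in order. In each of them:
\begin{itemize}
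\item with probability $\beta$, move to $z_{j-1}$ in the first round of the subslot and stay there until the end of the whole slot, in which case the trial succeeds;
\item with probability $\beta$, run a trial of height $j+1$ in the subslot;
\item with probability $1-2\beta$, stay at $z_j$ throughout the subslot.
\end{itemize}
The trial fails if one of its inner trials fails, or if all $W$ subslots pass without success. After a failure, the path stays at its current value forever. Upward and downward moves always have equal probabilities, so the path is a martingale after its initial step.

Let $u_j$ be the probability of success at height $j$, and let $y_j=1-2\beta+\beta u_{j+1}$. Then $u_M=0$ and
\[
u_j=\beta\sum_{\ell=0}^{W-1}y_j^\ell=\frac{1-y_j^W}{2-u_{j+1}},
\qquad y_j^W\le(1-\beta)^W\le L^{-3}.
\]
Thus $e_j=1-u_j$ satisfies $e_j\le e_{j+1}/(1+e_{j+1})+L^{-3}$. The map $e\mapsto e/(1+e)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Backward induction gives $e_j\le1/(M-j+1)+(M-j)L^{-3}$, and hence
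\begin{equation}\label{eq:u}
u_j=1-O(1/L)\qquad(1\le j\le L+1).
\end{equation}

An \emph{excursion} of height $j$ is a trial conditioned on success. For $j\le L$, it has the following description. The offset $o$ is uniform. An independent length $\ell\in\{0,\ldots,W-1\}$ is drawn with probability proportional to $y_j^\ell$, and the path moves down at the start of subslot $o+\ell+1$. Each of the subslots $o+1,\ldots,o+\ell$ independently contains an excursion of height $j+1$ with probability
\[
\zeta_j=\beta u_{j+1}/y_j\le2\beta,
\]
and is otherwise constant at $z_j$. By \eqref{eq:u}, the expected number of these sub-excursions is
\begin{equation}\label{eq:m}
\begin{split}
m_j:=\zeta_j\,\E\ell
&=\zeta_j\Bigl(\frac{y_j}{1-y_j}-\frac{Wy_j^W}{1-y_j^W}\Bigr)\\
&=\frac{u_{j+1}}{2-u_{j+1}}-O\Bigl(\frac{\log L}{L^3}\Bigr)=1-O(1/L).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: The effect of inserting excursions.}

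\begin{lemma}\label{lem:insert}
Let $x$ be a path in $\{z_0,\ldots,z_L\}$ that starts and ends at $a$ and makes at most $2L$ moves, each of size $\delta$. Let $0\le j\le L$. Fix at most $W$ slots of height $j+1$, such that $x$ equals $z_j$ on each of them and in the round before each. Independently, fill each of these slots with an excursion with probability $\zeta$. Let $\psi(\zeta)$ be the expectation of $F$ on the resulting path, where $F$ has degree $k$. Then $|\psi(0)|=O(\|F\|_*)$ and, uniformly on $[0,2\beta]$,
\[
|\psi'|=O(k^2\|F\|_*),\qquad|\psi''|=O(k^4\|F\|_*).
\]
\end{lemma}

\begin{proof}
Each summand of $F$ depends on the contents of at most $k$ of the slots. Hence $\psi$ is a polynomial of degree at most $k$.

Suppose that a given set of $N$ slots is filled. We build a martingale that tries to follow $x$ and to run trials in these slots. It has at most $2L+N$ prescribed moves: the moves of $x$ and the initial steps of the trials. Each starts from some $z\in[a,b]$. A prescribed upward move is made with probability $z/(z+\delta)$; otherwise the path jumps to $0$ and stays there. A prescribed downward move is made with probability $(1-z)/(1-z+\delta)$; otherwise the path jumps to $1$ and stays there. The resulting law belongs to $\mathcal Q$.

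Each prescribed move is made with probability $1-O(1/L)$. By \eqref{eq:u}, each trial succeeds with probability $1-O(1/L)$. So, for some constant $c$, all moves are made and all trials succeed with probability at least $(1+c/L)^{-(2L+N)}$. Conditional on this event, the path is $x$ with independent excursions in the $N$ slots, and it ends at $a$. The mean of $|F|$ on that path is therefore at most $e^{2c}(1+c/L)^N\|F\|_*$. Averaging over the filled slots gives
\[
|\psi(\zeta)|\le e^{2c}(1+c\zeta/L)^{W}\|F\|_*\le e^{2c}e^{ck\zeta}\|F\|_*
\qquad(0\le\zeta\le1).
\]

It follows that $h(\zeta)=(1-\zeta)^{\lceil ck\rceil}\psi(\zeta)$ is a polynomial of degree $O(k)$, bounded by $e^{2c}\|F\|_*$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$ for every polynomial $g$ of degree $d$ (see \citealp{BE}). Applying it twice gives $|h'|=O(k^2\|F\|_*)$ and $|h''|=O(k^4\|F\|_*)$. On $[0,2\beta]\subseteq[0,1/(2k)]$, the function $(1-\zeta)^{-\lceil ck\rceil}$ and its first two derivatives are $O(1)$, $O(k)$ and $O(k^2)$. The product rule completes the proof.
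\end{proof}

\medskip\noindent\emph{Step 3: The spike.}
We define random paths $S_0,\ldots,S_L$. The path $S_j$ climbs from $a$ to $z_j$ and comes back, in $2j$ moves. It has one distinguished slot of height $j+1$, called \emph{open}, on which it equals $z_j$.

Let $S_0=\mathbf a$, with the open slot uniform among the $W$ slots of height~1. To obtain $S_j$ from $S_{j-1}$, draw $(o,\ell,i)$ independently of $S_{j-1}$, with probability
\begin{equation}\label{eq:thin}
\frac{\PP(o)\,\PP(\ell)\,\one_{\{1\le i\le\ell\}}}{\E\ell},
\end{equation}
where $\PP$ and $\E$ refer to the offset and length of an excursion of height $j$. In the open slot of $S_{j-1}$, move up to $z_j$ in the first round, and move back down at the start of subslot $o+\ell+1$. Declare subslot $o+i$ open. Let $\nu$ be the law of $S_L$.

Fix $F$ of degree $k$. All the bounds below carry a factor $\|F\|_*$, which we omit. Let $\varphi_j=\E F(S_j)$, and let $\chi_j$ be the mean of $F$ on $S_j$ when its open slot is filled with an excursion. We must bound $\varphi_L-\varphi_0$.

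In Lemma~\ref{lem:insert}, $\psi'(0)$ is the sum, over the slots, of the expected change in $F$ when that slot alone is filled. Applying the lemma to $\mathbf a$ and the $W$ slots of height~1 gives
\begin{equation}\label{eq:base}
\chi_0-\varphi_0=\psi'(0)/W=O(k/L).
\end{equation}

Now let $1\le j\le L$. In the definition of $\chi_{j-1}$, condition on $S_{j-1}$, on its open slot, and on the pair $(o,\ell)$ of the excursion that fills it. By Step~1, we are in the setting of Lemma~\ref{lem:insert}, with $\ell$ slots of height $j+1$ and with $\zeta=\zeta_j$. Let $\psi$ be the corresponding random polynomial. Taylor's formula gives
\[
\chi_{j-1}=\E\psi(\zeta_j)=\E\psi(0)+\zeta_j\,\E\psi'(0)+O(\beta^2k^4).
\]

Consider the first term. The path that defines $\psi(0)$ depends on $(o,\ell)$ only through $o+\ell$. Both for an excursion and under \eqref{eq:thin}, the offset is uniform and independent of $\ell<W$. In both cases, the law of $o+\ell$ is within $W/B=L^{-2}$ of the uniform law on $\{1,\ldots,B\}$ in total variation. Since $\psi(0)=O(1)$, we get $\E\psi(0)=\varphi_j+O(L^{-2})$.

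For the second term, \eqref{eq:thin} gives the exact identity
\[
\zeta_j\,\E\psi'(0)=m_j(\chi_j-\varphi_j).
\]
By Lemma~\ref{lem:insert} and \eqref{eq:m}, this also shows that
\begin{equation}\label{eq:first}
\chi_j-\varphi_j=O(\beta k^2)=O\Bigl(\frac{k\log L}{L}\Bigr).
\end{equation}
Combining these facts, and using \eqref{eq:m} once more,
\[
\chi_{j-1}-\chi_j=(m_j-1)(\chi_j-\varphi_j)+O(L^{-2})+O(\beta^2k^4)
=O\Bigl(\frac{k^2\log^2L}{L^2}\Bigr).
\]
Sum over $j=1,\ldots,L$. Together with \eqref{eq:base}, and \eqref{eq:first} for $j=L$, this proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: Matching the marginals exactly.}
Let $\mathcal K$ be the set of signed measures $\kappa$ on $G^n$ for which there is $Q_0\in\mathcal Q$ with
\[
|\kappa(x)|\le Q_0(x)\one_{\{x_n=a\}}\qquad\text{for all }x.
\]
This set is convex and compact, and $\max_{\kappa\in\mathcal K}\int F\,d\kappa=\|F\|_*$. Consider the linear map that sends a signed measure to the list of its marginals on sets of at most $k$ rounds. Linear functionals of this list are integrals of functions of degree $k$. By \eqref{eq:key} and the separating hyperplane theorem, the image of $\nu-\delta_{\mathbf a}$ lies in the image of $\epsilon\mathcal K$. So there are $\kappa$ and $Q_0$ as above such that all these marginals of $\nu-\delta_{\mathbf a}-\epsilon\kappa$ vanish. In particular, $\kappa$ has total mass zero. Define
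\[
Q=\frac{\delta_{\mathbf a}+\epsilon Q_0}{1+\epsilon},\qquad
P=\frac{\nu+\epsilon(Q_0-\kappa)}{1+\epsilon}.
\]
Both are probability measures, and $Q\in\mathcal Q$. Parts (i) and (ii) hold with probability at least $1/(1+\epsilon)\ge1-\epsilon$. The measure $P-Q$ has vanishing marginals on sets of at most $k$ rounds and is supported on $\{x_n=a\}$. This gives (iii).

\medskip\noindent\emph{Step 5: Choice of $L$.}
Take $L=\lfloor c'\log n/\log\log n\rfloor$. Since $M=O(L)$, condition \eqref{eq:room} holds if $c'>0$ is small enough. Then $\epsilon\le\eta$ for a suitable $C$. If this $L$ is smaller than $k$, or smaller than the constant required at the start of the proof, then $\eta\ge1$ once $C$ is large enough. In that case, take $P=Q=\delta_{\mathbf a}$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Let the truthful opening forecast equal $f^i$ with probability $\lambda_i>0$. Since $q$ is in the relative interior of $K$, it lies strictly between $\bar f$ and some convex combination $q^1=\sum_iw_if^i$. Choose $a\in(0,1)$ such that $aw_i\le\lambda_i$ for all $i$.

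In round~1, the sender privately draws $I\in\{0,1\}$. She sets $I=1$ with probability $aw_i/\lambda_i$ when her truthful opening forecast is $f^i$. Then $\PP(I=1)=a$ and $\E[Y\mid I=1]=q^1$. Let $q^0=\E[Y\mid I=0]$ and $\Phi(z)=(1-z)q^0+zq^1$. The map $\Phi$ is injective, $\Phi(a)=\bar f$, and $\Phi(b)=q$ for some $b\in(a,1)$.

Take $P$ and $Q$ from Proposition~\ref{prop:core}. Extend each to a law of $(\xi,I)$ by letting $I=1$ with conditional probability $\xi_n$. By part (iii) of the proposition, $(\xi_J,I)$ has the same distribution under both extensions when $|J|\le k$. In particular, $I$ has mean $a$ under both.

Having drawn $I$, the sender draws $\xi$ from its conditional law given $I$, independently of everything else, and announces $\Phi(\xi_r)$ in round $r$. Call this policy $X$ when she uses $P$, and $X^\circ$ when she uses $Q$. Under $Q$,
\[
\E[Y\mid\xi_1,\ldots,\xi_r]=\Phi\bigl(\E[I\mid\xi_1,\ldots,\xi_r]\bigr)=\Phi(\xi_r),
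\]
so $X^\circ$ is Bayesian. Parts (i) and (ii) now follow from the proposition. Part (iii) holds because $\xi$ is independent of $(p,s,\omega)$ given $I$. Finally, \eqref{eq:cal} depends only on the law of $(X_J,\omega)$, so it passes from $X^\circ$ to $X$. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

We use calibration in the following form. If $g$ is an $\mathbb R^\Omega$-valued function of $X_1,\ldots,X_r$ of degree $k-1$, then \eqref{eq:cal}, applied to each summand, gives
\begin{equation}\label{eq:orth}
\E\langle g,Y-X_r\rangle=0.
\end{equation}
The same identity holds at any later round $r'$. Hence also $\E\langle g,X_{r'}-X_r\rangle=0$.

Let $H=\lfloor\log_2n\rfloor$. A \emph{dyadic pair} is a pair of rounds $(i2^h,(i+1)2^h)$ with $i\ge1$ and $0\le h<H$. Any two rounds are joined by an increasing chain of at most $2H$ dyadic pairs, with at most two of each length. Define
\[
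w(r)=\frac1H\sum_{u:\,(u,r)\text{ dyadic}}\|X_r-X_u\|^2,\qquad R=\sum_{r\le n}w(r).
\]

\begin{lemma}\label{lem:mom}
If $2j\le k$, then $\E R^j\le3^jj!$.
\end{lemma}

\begin{proof}
Fix $h$ and let $D_i=\|X_{(i+1)2^h}-X_{i2^h}\|^2\le2$. Let $\Gamma=D_{i_1}\cdots D_{i_{j-1}}$, where $i_1\le\cdots\le i_{j-1}$. For $i>i_{j-1}$, the function $\Gamma X_{i2^h}$ depends on at most $2j-1$ forecasts, none later than round $i2^h$. By \eqref{eq:orth},
\[
\E[\Gamma D_i]=\E\bigl[\Gamma\,(\|X_{(i+1)2^h}\|^2-\|X_{i2^h}\|^2)\bigr].
\]
These terms telescope, and forecasts have norm at most one. Adding the term $i=i_{j-1}$ gives $\E[\Gamma\sum_{i\ge i_{j-1}}D_i]\le3\,\E\Gamma$. The same computation with $\Gamma=1$ gives $\E\sum_iD_i\le1$. By induction,
\[
\E\Bigl(\sum_iD_i\Bigr)^j\le j!\sum_{i_1\le\cdots\le i_j}\E[D_{i_1}\cdots D_{i_j}]\le3^jj!.
\]
Since $R$ is the average over $h$ of the sums $\sum_iD_i$, Jensen's inequality finishes the proof.
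\end{proof}

\medskip\noindent\emph{Step 1: The garbling.}
Fix $\varepsilon\in(0,1/2]$ and set
\[
m=\lceil\varepsilon^{-3}\rceil,\qquad
\lambda=\frac{2H^2}{\varepsilon^2}\log\frac m{\varepsilon^2},\qquad
\gamma=\frac{\varepsilon^2}{m+1},\qquad
d=\Bigl\lceil25\lambda\log\frac{8(6\lambda)^m}{\gamma}\Bigr\rceil.
\]
Until the end of Step~3, assume that
\begin{equation}\label{eq:order}
k\ge2m+3d+2.
\end{equation}
For $\ell\le r$, let $\phi_\ell(r)=(\|X_r-X_\ell\|-\varepsilon)_+$ and
\[
w_\ell(r)=\frac1H\sum_{u\ge\ell:\,(u,r)\text{ dyadic}}\bigl(\phi_\ell(r)-\phi_\ell(u)\bigr)_+^2.
\]
This is a function of $X_1,\ldots,X_r$ of degree three. It has the following properties:
\begin{enumerate}
\item[(a)] $0\le w_\ell(r)\le w(r)$;
\item[(b)] if $w_\ell(r)>0$, then $\|X_r-X_\ell\|>\varepsilon$;
\item[(c)] if $\|X_r-X_\ell\|\ge2\varepsilon$, then $\sum_{\ell<v\le r}w_\ell(v)\ge\varepsilon^2/(2H^2)$.
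\end{enumerate}
Property (a) is the triangle inequality, and (b) is immediate. For (c), note that $\phi_\ell$ rises by at least $\varepsilon$ along a dyadic chain from $\ell$ to $r$, and apply the Cauchy--Schwarz inequality.

Round $\tau_0=1$ is always \emph{forwarded}. If the last forwarded round before $r$ is $\ell$, then round $r$ is forwarded with probability $1-e^{-\lambda w_\ell(r)}$, using independent randomization. Let $\tau_1<\tau_2<\cdots$ be the subsequent forwarded rounds, with $\tau_j=\infty$ if there are fewer than $j$. Nothing is forwarded after $\tau_m$.

The message in round $r$ is $X_r$ if the round is forwarded, and is blank otherwise. Let $\mathcal G_r$ be generated by the first $r$ messages, and let $Z_r=\E[Y\mid\mathcal G_r]$. The sender can compute $Z_r$ in round $r$, it has finite range, and $\E[Y\mid Z_1,\ldots,Z_r]=Z_r$. Thus $Z$ is a Bayesian policy.

\medskip\noindent\emph{Step 2: Approximate optional stopping.}

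\begin{lemma}\label{lem:stop}
Let $\rho$ be a $(\mathcal G_r)$-stopping time with values in $\{1,\ldots,n,\infty\}$. Let $g$ be a $\mathcal G_\rho$-measurable vector with $\|g\|\le1$. Then
\[
\bigl|\E[\langle g,Y-X_\rho\rangle\one_{\{\rho<\infty\}}]\bigr|\le\gamma.
\]
\end{lemma}

\begin{proof}
We first approximate the exponential. The Laguerre polynomials $\mathcal L_j(x)=\sum_{i\le j}\binom ji(-x)^i/i!$ satisfy
\[
(1-\sigma)\sum_{j\ge0}\sigma^j\mathcal L_j(x)=e^{-x\sigma/(1-\sigma)},\qquad|\mathcal L_j(x)|\le e^{x/2},
\]
for $x\ge0$ and $0\le\sigma<1$ \citep[Sections 5.1 and 7.21]{Szego}. Let $\sigma=24\lambda/(24\lambda+1)$ and $\pi(A)=(1-\sigma)\sum_{j\le d}\sigma^j\mathcal L_j(A/24)$. Write $x=A/24$.

If $x\le d$, then $|e^{-\lambda A}-\pi(A)|\le\sigma^de^{x/2}\le2\sigma^d\sum_{j\le d}(x/2)^j/j!$. The last step holds because a Poisson variable with mean $x/2$ exceeds $d$ with probability at most $1/2$. If $x\ge d$, the explicit formula bounds $|\mathcal L_j(x)|$ by $(2x)^d/d!$ for all $j\le d$, and this number is at least one. The error is then at most $2(2x)^d/d!$. In both cases, for $0\le A\le R$,
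\begin{equation}\label{eq:approx}
|e^{-\lambda A}-\pi(A)|\le\mathrm{err}(R):=2\sigma^d\sum_{j\le d}\frac{(R/48)^j}{j!}+2\,\frac{(R/12)^d}{d!}.
\end{equation}

A message history of length $r$ is described by a list $\tau=(\tau_1,\ldots,\tau_i)$ of rounds up to $r$, with $i\le m$, and by the values $X_{\tau_0},\ldots,X_{\tau_i}$. Let $g_{\tau,r}$ be the function of these values that equals $g$ if the history has positive probability and $\rho=r$ on it, and that is zero otherwise. For fixed $\tau$ and $X$, the histories for different $r$ extend one another. Hence $g_{\tau,r}\ne0$ for at most one $r$.

Let $a_j=w_{\tau_{j-1}}(\tau_j)$, and write $1-e^{-\lambda a_j}=\lambda a_j\int_0^1e^{-\lambda\theta_ja_j}d\theta_j$. Given $X$ and $Y$, the probability that the rounds forwarded after round~1 and up to round $r$ are exactly $\tau$ is
\[
\lambda^ia_1\cdots a_i\int_{[0,1]^i}e^{-\lambda A_{\tau,r,\theta}}\,d\theta.
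\]
Here $A_{\tau,r,\theta}$ is $\sum_j\theta_ja_j$ plus the sum of $w_\ell(v)$ over the unforwarded rounds $v\le r$, where $\ell$ is the last forwarded round before $v$. If $i=m$, the rounds after $\tau_m$ are left out. Thus $A_{\tau,r,\theta}$ is a function of $X_1,\ldots,X_r$ of degree three. By (a), it lies in $[0,R]$. The expectation in the lemma equals
\[
\sum_{\tau,r}\int_{[0,1]^i}\E\bigl[\langle g_{\tau,r},Y-X_r\rangle\,\lambda^ia_1\cdots a_i\,e^{-\lambda A_{\tau,r,\theta}}\bigr]\,d\theta.
\]

Replace the exponential by $\pi(A_{\tau,r,\theta})$. Each summand of $a_j$ involves rounds $\tau_{j-1}$ and $\tau_j$ and at most one other. So $g_{\tau,r}\,a_1\cdots a_i\,\pi(A_{\tau,r,\theta})$ has degree $2m+1+3d\le k-1$, and every term vanishes by \eqref{eq:orth}.

It remains to bound the error of this replacement. For fixed $X$, each $\tau$ contributes for at most one $r$. By (a), the sum of $a_1\cdots a_i$ over lists of length $i$ is at most $R^i/i!$. By Lemma~\ref{lem:mom} and \eqref{eq:order}, we have $\E R^{i+j}/(i!\,j!)\le6^{i+j}$ for $i\le m$ and $j\le d$. Using \eqref{eq:approx} and $\|Y-X_r\|\le\sqrt2$, the error is at most
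\[
\sqrt2\sum_{i\le m}\E\Bigl[\frac{(\lambda R)^i}{i!}\,\mathrm{err}(R)\Bigr]
\le\sqrt2\sum_{i\le m}(6\lambda)^i\Bigl(\frac{16}7\sigma^d+2\cdot2^{-d}\Bigr)
\le8(6\lambda)^m\sigma^d.
\]
The last step uses $\lambda\ge1$ and $\sigma\ge1/2$. Since $\sigma^d\le e^{-d/(25\lambda)}$, the choice of $d$ makes this at most $\gamma$.
\end{proof}

\medskip\noindent\emph{Step 3: The two paths are close.}
Let $\hat X_r$ be the last forecast forwarded up to round $r$. We bound the probabilities of three events.

The first is $E_1=\{\tau_m<\infty\}$. Apply Lemma~\ref{lem:stop} at $\tau_j$, with $g$ the unit vector in the direction of $Z_{\tau_j}-X_{\tau_j}$, or zero if this difference vanishes. This gives $\E[\|Z_{\tau_j}-X_{\tau_j}\|\one_{\{\tau_j<\infty\}}]\le\gamma$. So, outside an event of probability at most $4(m+1)\gamma/\varepsilon=4\varepsilon$, all these distances are at most $\varepsilon/4$. If $E_1$ also occurs, then (b) gives $\|Z_{\tau_j}-Z_{\tau_{j-1}}\|\ge\varepsilon/2$ for $j=1,\ldots,m$. Since $Z$ is a martingale in the simplex,
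\[
\E\sum_{j=1}^m\|Z_{\tau_j\wedge n}-Z_{\tau_{j-1}\wedge n}\|^2\le1.
\]
Therefore $\PP(E_1)\le4\varepsilon+4/(m\varepsilon^2)\le8\varepsilon$.

The second event, $E_2$, is that $\|X_r-\hat X_r\|\ge2\varepsilon$ for some $r<\tau_m$. Condition on $X$ and on $\tau_j=\ell$, where $j<m$. Let $r$ be the first round after $\ell$ with $\|X_r-X_\ell\|\ge2\varepsilon$, if there is one. By (c), the probability that no round in $(\ell,r]$ is forwarded is at most $e^{-\lambda\varepsilon^2/(2H^2)}=\varepsilon^2/m$. Summing over $j$ gives $\PP(E_2)\le\varepsilon^2$.

For the third event, let $\rho$ be the first round $r<\tau_m$ with $\|Z_r-\hat X_r\|>3\varepsilon$, and let $E_3=\{\rho<\infty\}$. This is a $(\mathcal G_r)$-stopping time. Let $g$ be the unit vector in the direction of $Z_\rho-\hat X_\rho$. Since $Z_\rho=\E[Y\mid\mathcal G_\rho]$ on $E_3$, Lemma~\ref{lem:stop} gives
\begin{align*}
3\varepsilon\,\PP(E_3)
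&\le\E[\langle g,Y-X_\rho\rangle\one_{E_3}]+\E[\langle g,X_\rho-\hat X_\rho\rangle\one_{E_3}]\\
&\le\gamma+2\varepsilon\,\PP(E_3)+\sqrt2\,\PP(E_2).
\end{align*}
Hence $\PP(E_3)\le3\varepsilon$.

Outside these three events, $\max_r\|X_r-Z_r\|\le5\varepsilon$. Their union has probability at most $12\varepsilon$, so
\[
\E\max_r\|X_r-Z_r\|\le5\varepsilon+12\sqrt2\,\varepsilon\le22\varepsilon.
\]

\medskip\noindent\emph{Step 4: Choice of $\varepsilon$.}
We have $2m+3d+2=O\bigl(\varepsilon^{-5}\log^2(1/\varepsilon)\,H^2\log H\bigr)$. Thus there is an absolute constant $C_0$ such that \eqref{eq:order} holds whenever $k\ge C_0\varepsilon^{-6}(\log n)^2\log\log n$. Choose $\varepsilon$ to make this an equality. If $\varepsilon\le1/2$, Step~3 gives \eqref{eq:high}. Otherwise, the constant policy $Z_r=\bar f$ is within $\sqrt2\le22\varepsilon$ of $X$.

Finally, every Bayesian policy is calibrated of order $k$, so $\Per\le V_k$ by Lemma~\ref{lem:red}. If $U$ satisfies the Lipschitz condition, then $\E\,U(X,\omega)\le\E\,U(Z,\omega)+\alpha\le\Per+\alpha$ for every policy $X$ that is calibrated of order $k$. Lemma~\ref{lem:red} gives $V_k\le\Per+\alpha$. \qed

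\end{document}
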